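\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumpt}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\frec}{f^{\mathrm{rec}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Polyak-Type Step Sizes for Mirror Descent with\\ Optimal Rates on Non-Lipschitz Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
You and Li proved that mirror descent with a Polyak-type step size minimizes convex functions whose subgradients may blow up at the boundary. We show that their step sizes, as well as the mirror Polyak step size, can be arbitrarily slow on this class. We give two step sizes that do not use the optimal value and reach an error of $O(1/\sqrt N)$ in $N$ iterations on the same class, whenever the mirror map is finite at a minimizer. The second also converges without strong convexity of the mirror map. On $d\times d$ density matrices it attains the rate $\sqrt{d/N}$, which we prove optimal among all first-order methods for $d\le N\le d^2/130$.
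\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}
f^\star=\inf_{x\in\cX}f(x), \tag{P}\label{eq_problem}
\end{equation}
where $f$ is proper, closed, and convex, and $\cX$ is a closed convex subset of a finite-dimensional Euclidean space. Given a subgradient $g_k$ at the iterate $x_k$, a Polyak-type step size for mirror descent has the form
\begin{equation}
\eta_k=\frac{f(x_k)-\hat f_k}{c\,\|g_k\|_*^2}. \label{eq_polyak}
\end{equation}
The level $\hat f_k$ equals $f^\star$ in the work of Polyak \cite{Polyak1969} and its extension to mirror descent \cite{DOrazio2023}.

You and Li \cite{You2022} dispensed with $f^\star$ by adapting the level adjustments of Nedi\'c and Bertsekas \cite{Nedic2001} and of Goffin and Kiwiel \cite{Goffin1999}. Their main theorem states that $\inf_kf(x_k)=f^\star$ if the mirror map $h$ is strongly convex and $f$ is locally Lipschitz in the interior of $\dom h$. Nothing is required of $f$ near the boundary, where the minimizer often lies. The theorem gives no rate.

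The closest later work we know is by Kunstner et al.\ \cite{Kunstner2026}. They study the \emph{mirror Polyak} step, which they attribute to Kiwiel: a Bregman projection onto the set where the linear model of $f$ equals $f^\star$. Without strong convexity of $h$, they prove the rate $O(1/\sqrt N)$ under relative Lipschitz continuity, $O(1/N)$ under relative smoothness, and faster rates under relative strong convexity. They need either $f^\star$ or a tractable dual problem. Their rates do not cover the class of You and Li.

This paper replaces the level adjustment by one equation. Let $\frec_k$ be the best value found so far. We set $\hat f_k=\frec_k-\delta_k$ and determine $\delta_k$ jointly with the step size from
\begin{equation}
\eta_k\delta_k=b_k, \label{eq_rule}
\end{equation}
where $b_k>0$ is a \emph{budget}, measured in units of the Bregman divergence. The level then drops where $f$ is steep. We obtain the following results.
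\begin{enumerate}
\item Under the assumptions of You and Li, the error is $O(1/\sqrt N)$ whenever a minimizer lies in $\dom h$, possibly on its boundary. The constant involves $f$ only through $f^\star$, the minimizer, and the values of $f$ near the \emph{initial} point (Theorem \ref{thm_first}).
\item A norm-free version converges without strong convexity of $h$. It also has the rates $O(1/\sqrt N)$ and $O(1/N)$ of mirror Polyak, without using $f^\star$ (Theorem \ref{thm_second}).
\item On $d\times d$ density matrices, the norm-free version has error at most $20V\sqrt{d/N}$ for every closed convex $f$ that is finite at the positive definite ones. Here $V$ is the largest value of $f-f^\star$ on the feasible set shrunk by half (Theorem \ref{thm_density}). For $d\le N\le d^2/130$, no randomized first-order method does better by more than a constant factor (Theorem \ref{thm_minimax}).
\item A change of step size is necessary. The step sizes of \cite{You2022,DOrazio2023,Kunstner2026} can converge arbitrarily slowly on the simplex in $\mathbb{R}^3$ (Theorem \ref{thm_slow}).
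\end{enumerate}
These rates are for a known horizon $N$, or for restarts with doubling horizons. A single run with no horizon loses only logarithmic factors. The budgets contain one free parameter, which affects the constants. We do not treat relative strong convexity.

Rates of order $1/\sqrt N$ without Lipschitz continuity are known for other methods: normalized subgradient and mirror descent steps \cite{Nemirovski1983,Nesterov2018,Bayandina2018}, and the radial methods of Renegar \cite{Renegar2016} and Grimmer \cite{Grimmer2018}, which use line searches on $f$. Our Theorem \ref{thm_first} carries their underlying geometric idea, that sublevel sets contain balls, over to Polyak-type steps. Bounds of this kind scale with the distance to the minimizer divided by the radius of a ball on which $f$ is bounded. On density matrices this ratio can be of order $d$ in every norm, which leads to $Vd/\sqrt N$. Theorem \ref{thm_density} saves a factor of $d$ in the number of iterations. For \emph{bounded} $f$, one can deduce an error of order $\sqrt{d\log N/N}$ times the range of $f$ from regret bounds for self-concordant barriers \cite{Abernethy2008}. Theorem \ref{thm_density} removes both the boundedness and the logarithm.

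Lengthening the Polyak step in proportion to the norm of the subgradient is a known device for convex inequalities \cite{Polyak2001}. Moving the comparison point toward the initial point is standard as well \cite{Lu2018,DeMarchi2026}. Other borrowed ideas are credited where they are used.

\section{Problem Formulation and Useful Facts}

\subsection{Problem Formulation}

Write $D_h(y,x)=h(y)-h(x)-\ip{\nabla h(x),y-x}$ and $\cC=\cX\cap\inte\dom h$. At $x\in\cC$, an oracle returns $f(x)$ and some $g(x)\in\partial f(x)$. The mirror descent step is
\[
T(x;\eta)=\argmin_{y\in\cX}\ \eta\ip{g(x),y-x}+D_h(y,x).
\]
For iterates $x_1,x_2,\ldots\in\cC$, put
\[
g_k=g(x_k),\qquad \ell_k(y)=f(x_k)+\ip{g_k,y-x_k},\qquad \frec_k=\min_{i\le k}f(x_i).
\]
By convexity, $\ell_k\le f$. Our algorithms stop early only when $\frec_k=f^\star$. All guarantees are then trivial, so the proofs ignore this case.

Most of our bounds hold for arbitrary positive budgets. Two choices, each with a parameter $B>0$, are of particular interest. The \emph{fixed-horizon budgets} are
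\begin{equation}
b_k=B/N,\qquad 1\le k\le N. \label{eq_fixed}
\end{equation}
With $\sigma_k=\eta_1+\dots+\eta_k$ and $\sigma_{-1}=\sigma_0=0$, the \emph{anytime budgets} are
\begin{equation}
b_k=\frac{B}{k\log^2(k+1)}+\frac{B}{1+\sigma_{k-2}}-\frac{B}{1+\sigma_{k-1}}. \label{eq_anytime}
\end{equation}
The first terms in \eqref{eq_anytime} sum to less than $4B$, and the remaining differences are non-negative and telescope. Hence these budgets satisfy
\begin{equation}
\sum_{k=1}^\infty b_k\le5B,\qquad b_k\ge\frac{B}{N\log^2(N+1)}\quad\text{for }k\le N. \label{eq_anytime_bounds}
\end{equation}

\subsection{Assumptions}

The first three assumptions come from \cite{You2022} and are in force throughout.

\begin{assumpt}\label{as_finite}
The infimum in \eqref{eq_problem} is finite.
\end{assumpt}

\begin{assumpt}\label{as_legendre}
The mirror map $h$ is a closed convex function of Legendre type, and the closure of $\dom h$ contains $\cX\cap\dom f$.
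\end{assumpt}

\begin{assumpt}\label{as_interior}
The set $\cC$ is non-empty and lies in the relative interior of $\dom f$.
\end{assumpt}

Fix a norm $\|\cdot\|$. The next two assumptions are used only where they are named. The first is also made in \cite{You2022}.

\begin{assumpt}\label{as_strong}
For all $x,y\in\cC$, we have $D_h(y,x)\ge\frac12\|y-x\|^2$.
\end{assumpt}

\begin{assumpt}\label{as_balls}
For all $y\in\cC$ and $c>0$, the set $\{x\in\cC:D_h(y,x)\le c\}$ is bounded.
\end{assumpt}

Assumption \ref{as_balls} is weaker than Assumption \ref{as_strong}. It holds for every $h$ when $\cX$ is bounded. It also holds for the Shannon and Burg entropies on the whole orthant, where neither is strongly convex.

Let $E$ be the linear span of $\cX-\cX$, and define the seminorm
\[
|g|=\max\{\ip{g,v}:v\in E,\ \|v\|\le1\}.
\]
It is the dual norm $\|g\|_*$ when $\cX$ has an interior point. The sets $\cC$ and $\cX$ have the same affine hull. By Assumption \ref{as_interior}, the restriction of $f$ to this affine hull is therefore Lipschitz near each point of $\cC$ \cite[Theorem 10.4]{Rockafellar1970}. So $|g(\cdot)|$ is bounded on compact subsets of $\cC$, and we do not need the fifth assumption of \cite{You2022}, local boundedness of $g$. For the same reason,
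\begin{equation}
G=\inf_{\rho>0}\frac{f_\rho-f^\star}{\rho},\qquad f_\rho=\sup\{f(x_1+v):v\in E,\ \|v\|\le\rho\}, \label{eq_G}
\end{equation}
is \emph{always finite}. If $f$ happens to be globally Lipschitz, letting $\rho\to\infty$ shows that $G$ is at most its Lipschitz constant. Our algorithms do not use $G$.

\subsection{Useful Facts}

The first three lemmas are standard. For a point $z$ and $\theta\in(0,1]$, write $z_\theta=(1-\theta)z+\theta x_1$.

\begin{lem}\label{lem_segment}
If $z\in\cX\cap\dom f$, then $z_\theta\in\cC$ and $D_h(z_\theta,x_1)\le D_h(z,x_1)$. Moreover, $\inf_{\cC}f=f^\star$.
\end{lem}

\begin{proof}
The point $z$ is in the closure of $\dom h$ and $x_1$ is in its interior, so $z_\theta\in\cC$ \cite[Theorem 6.1]{Rockafellar1970}. The inequality follows from the convexity of $D_h(\cdot,x_1)$. For the last claim, let $\theta\to0$ in $f(z_\theta)\le(1-\theta)f(z)+\theta f(x_1)$.
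\end{proof}

\begin{lem}\label{lem_three}
Let $x\in\cC$ and $\eta>0$. If $x_+=T(x;\eta)$ exists, then $x_+\in\cC$ and
\[
D_h(y,x_+)+D_h(x_+,x)\le D_h(y,x)+\eta\ip{g(x),y-x_+},\quad\forall y\in\cX\cap\dom h.
\]
Under Assumption \ref{as_strong}, it exists for every $\eta>0$.
\end{lem}

\begin{proof}
As $h$ is continuous at $x\in\cX$, the sum rule shows that $x_+$ is characterized by
\begin{equation}
0\in\partial h(x_+)-\nabla h(x)+\eta g(x)+\mathcal{N}_{\cX}(x_+), \label{eq_optimality}
\end{equation}
where $\mathcal{N}_{\cX}$ is the normal cone. A Legendre function has no subgradients outside the interior of its domain \cite[Theorem 26.1]{Rockafellar1970}. So $x_+\in\cC$, and $x_+$ is unique by strict convexity. The inequality follows from \eqref{eq_optimality} and the identity
\[
\ip{\nabla h(x_+)-\nabla h(x),y-x_+}=D_h(y,x)-D_h(y,x_+)-D_h(x_+,x).
\]
Assumption \ref{as_strong} extends to $y\in\cX\cap\dom h$ along the segment from $x$ to $y$. It thus makes the objective defining $T$ coercive on $\cX$.
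\end{proof}

\begin{lem}[cf.\ {\cite[Theorem 3.8]{Bauschke1997}}]\label{lem_compact}
Under Assumption \ref{as_balls}, the set $\{x\in\cC:D_h(y,x)\le c\}$ is compact for all $y\in\cC$ and $c>0$.
\end{lem}

\begin{proof}
Take $r>0$ such that $h(y+v)\le h(y)+1$ whenever $\|v\|\le r$. For such $v$ and for $x$ in the set,
\[
0\le D_h(y+v,x)\le c+1-\ip{\nabla h(x),v}.
\]
So $\nabla h$ is bounded on the set. By essential smoothness, the set has no limit point on the boundary of $\dom h$. It is therefore closed, and it is bounded by assumption.
\end{proof}

The last lemma takes the place of a bound on the subgradients. A steep linear model must lie far below $f$ at $x_1$, and hence well below the record at $z_\theta$.

\begin{lem}\label{lem_anchor}
Suppose that $\eta_1,\dots,\eta_N>0$ and $A\ge0$ satisfy
\begin{equation}
\sum_{k=1}^N\eta_k\bigl(\frec_k-\ell_k(y)\bigr)\le D_h(y,x_1)+A,\quad\forall y\in\cC. \label{eq_regret}
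\end{equation}
Then, for every $z\in\cX\cap\dom f\cap\dom h$,
\[
\bigl(\frec_N-f(z)\bigr)\sum_{k=1}^N\eta_k|g_k|\le G\bigl(D_h(z,x_1)+A\bigr).
\]
\end{lem}

\begin{proof}
We may assume $\frec_N>f(z)$. Take $\rho$ with $f_\rho<\infty$, and set
\[
\theta=\frac{\frec_N-f(z)}{f_\rho-f(z)}\in(0,1].
\]
Maximizing both sides of $\ell_k\le f$ over the ball in \eqref{eq_G} gives $\ell_k(x_1)+\rho|g_k|\le f_\rho$. Hence, for $k\le N$,
\[
\ell_k(z_\theta)\le(1-\theta)f(z)+\theta f_\rho-\theta\rho|g_k|=\frec_N-\theta\rho|g_k|\le\frec_k-\theta\rho|g_k|.
\]
By \eqref{eq_regret} and Lemma \ref{lem_segment}, $\theta\rho\sum_k\eta_k|g_k|\le D_h(z,x_1)+A$. Now use $f(z)\ge f^\star$ and take the infimum over $\rho$.
\end{proof}

\section{First Algorithm}

\subsection{Algorithm and Convergence Guarantee}

With $c=1$ and the seminorm $|\cdot|$, equations \eqref{eq_polyak} and \eqref{eq_rule} reduce to a quadratic equation in $\delta_k$. Its positive root gives Algorithm \ref{alg_first}.

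\begin{algorithm}[ht]
\caption{Explicit step size}
\label{alg_first}
\begin{algorithmic}[1]
\REQUIRE $x_1\in\cC$ and a rule for the budgets $b_k>0$.
\FORALL{$k\in\mathbb{N}$}
\STATE If $|g_k|=0$, stop: $x_k$ is a minimizer.
\STATE $\Delta_k\leftarrow f(x_k)-\frec_k$.
\STATE $\delta_k\leftarrow\frac12\bigl(\sqrt{\Delta_k^2+4b_k|g_k|^2}-\Delta_k\bigr)$ and $\hat f_k\leftarrow\frec_k-\delta_k$.
\STATE $\eta_k\leftarrow(f(x_k)-\hat f_k)/|g_k|^2$.
\STATE $x_{k+1}\leftarrow T(x_k;\eta_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm_first}
Under Assumptions \ref{as_finite}--\ref{as_strong}, for all $N$ and all $z\in\cX\cap\dom f\cap\dom h$, Algorithm \ref{alg_first} satisfies
\[
\frec_N-f(z)\le G\,\frac{D_h(z,x_1)+\frac12\sum_{k=1}^Nb_k}{\sum_{k=1}^N\sqrt{b_k}}.
\]
In particular, $\inf_kf(x_k)=f^\star$ with the budgets \eqref{eq_anytime}. If a minimizer $x^\star$ lies in $\dom h$, the budgets \eqref{eq_fixed} give
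\[
\frec_N-f^\star\le G\,\frac{D_h(x^\star,x_1)+B/2}{\sqrt{BN}}.
\]
\end{thm}

For $B=2D_h(x^\star,x_1)$, the last bound is $G\sqrt{2D_h(x^\star,x_1)/N}$. This is the classical bound for Lipschitz functions, with $G$ in place of the Lipschitz constant.

\begin{rem}
For the Shannon and von Neumann entropies, $\dom h$ is closed and so contains every minimizer. If $x^\star\notin\dom h$, one can take $z=x^\star_\theta$ with $\theta=1/\sqrt N$. For the Burg entropy, this gives the rate $O(\log N/\sqrt N)$.
\end{rem}

\subsection{Proof of Theorem \ref{thm_first}}

Line 4 gives $\delta_k(\Delta_k+\delta_k)=b_k|g_k|^2$. Therefore $\eta_k\delta_k=b_k$ and
\begin{equation}
\eta_k^2|g_k|^2=\eta_k\Delta_k+b_k\ge b_k. \label{eq_length}
\end{equation}
Let $y\in\cC$. By Lemma \ref{lem_three}, Assumption \ref{as_strong}, and $x_k-x_{k+1}\in E$,
\begin{align*}
D_h(y,x_{k+1})-D_h(y,x_k)
&\le\eta_k\ip{g_k,y-x_k}+\eta_k|g_k|\,\|x_k-x_{k+1}\|-\tfrac12\|x_k-x_{k+1}\|^2\\
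&\le-\eta_k\bigl(\frec_k-\ell_k(y)\bigr)-\eta_k\Delta_k+\tfrac12\eta_k^2|g_k|^2\\
&\le-\eta_k\bigl(\frec_k-\ell_k(y)\bigr)+\tfrac12b_k,
\end{align*}
where the last line uses \eqref{eq_length}. Summing over $k$ gives \eqref{eq_regret} with $A=\frac12\sum_kb_k$. The first bound now follows from Lemma \ref{lem_anchor} and \eqref{eq_length}, and the second is a special case. With the budgets \eqref{eq_anytime}, the right-hand side of the first bound tends to zero by \eqref{eq_anytime_bounds}. So $\inf_kf(x_k)\le f(z)$ for every $z\in\cC$, and Lemma \ref{lem_segment} completes the proof.

\section{Second Algorithm}

\subsection{Algorithm and Convergence Guarantee}

Algorithm \ref{alg_second} keeps equation \eqref{eq_rule}, but replaces \eqref{eq_polyak} by the mirror Polyak condition $\ell_k(x_{k+1})=\hat f_k$. No norm appears in it.

\begin{algorithm}[ht]
\caption{Norm-free step size}
\label{alg_second}
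\begin{algorithmic}[1]
\REQUIRE $x_1\in\cC$ and a rule for the budgets $b_k>0$.
\FORALL{$k\in\mathbb{N}$}
\STATE If $\ell_k\ge\frec_k$ on $\cC$, stop: $\frec_k=f^\star$.
\STATE Find $\eta_k>0$ such that $\ell_k(T(x_k;\eta_k))=\frec_k-b_k/\eta_k$.
\STATE $\delta_k\leftarrow b_k/\eta_k$ and $x_{k+1}\leftarrow T(x_k;\eta_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 3 is a scalar equation whose left-hand side is non-increasing in $\eta_k$ and whose right-hand side is increasing. As with mirror Polyak, solving it takes no further oracle calls, and we assume it is solved exactly. Lemma \ref{lem_exists} shows that a solution exists.

\begin{thm}\label{thm_second}
Let Assumptions \ref{as_finite}--\ref{as_interior} hold and run Algorithm \ref{alg_second}. For $z\in\cX\cap\dom f\cap\dom h$, put
\[
R_N=D_h(z,x_1)+\sum_{k=1}^Nb_k,\qquad\Lambda_N=\sum_{k=1}^N\sqrt{b_k}.
\]
\begin{enumerate}[(i)]
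\item Under Assumption \ref{as_balls}, the budgets \eqref{eq_anytime} give $\inf_kf(x_k)=f^\star$.
\item Under Assumption \ref{as_strong}, $\frec_N-f(z)\le\sqrt2\,GR_N/\Lambda_N$.
\item If $\ip{g(x),x-y}\le M\sqrt{2D_h(y,x)}$ for all $x,y\in\cC$, then
\[
\frec_N-f(z)\le\sqrt2\,MR_N/\Lambda_N.
\]
\item If $f(y)\le f(x)+\ip{g(x),y-x}+LD_h(y,x)$ for all $x,y\in\cC$, then
\[
\frec_N-f(z)\le R_N\bigl(f(x_1)-f^\star+LR_N\bigr)/\Lambda_N^2.
\]
\end{enumerate}
\end{thm}

Part (i) is the conclusion of You and Li without strong convexity. The conditions in (iii) and (iv), with $M,L>0$, are relative Lipschitz continuity \cite{Lu2019} and relative smoothness \cite{Bauschke2017,Lu2018}, in the form used in \cite{Kunstner2026}. For both choices of budgets, $R_N$ is bounded independently of $N$. We have $\Lambda_N=\sqrt{BN}$ for \eqref{eq_fixed} and $\Lambda_N\ge\sqrt{BN}/\log(N+1)$ for \eqref{eq_anytime}.

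Avoiding norms also improves the dependence on the dimension. Consider the Hermitian $d\times d$ matrices, $d\ge2$, with $\ip{a,x}=\tr(ax)$. Let $\cD=\{x\succeq0:\tr x=1\}$, and define
\begin{equation}
V=\max\{f(x):x\in\cD,\ x\succeq I/(2d)\}-f^\star. \label{eq_V}
\end{equation}
We use two mirror maps on the positive semi-definite cone, both Legendre \cite{Lewis1996}. After restricting $f$ to $\cD$, Assumptions \ref{as_finite}--\ref{as_interior} ask only that $f$ be finite at the positive definite points of $\cD$. This makes $V$ finite.

\begin{thm}\label{thm_density}
Let $\cX=\cD$ and $x_1=I/d$, and run Algorithm \ref{alg_second} with the budgets \eqref{eq_fixed}.
\begin{enumerate}[(i)]
\item If $h(x)=\tr(x\log x-x)$ and $B=\log d$, then
\[
\frec_N-f^\star\le12\,V\sqrt{d\log d/N}.
\]
\item If $h(x)=-2\tr x^{1/2}$ and $B=2\sqrt d$, then
\[
\frec_N-f^\star\le20\,V\sqrt{d/N}.
\]
\end{enumerate}
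With the budgets \eqref{eq_anytime}, both bounds hold for all $N$ after multiplication by $3\log(N+1)$. The same statements hold on the probability simplex in $\mathbb{R}^d$.
\end{thm}

No parameter here depends on $f$. The mirror map in (ii) was used to remove a logarithm in bandit problems \cite{Audibert2009} and in spectral sparsification \cite{AllenZhu2015}. The absence of any bound on the subgradients is reminiscent of width-independent methods for packing problems \cite{Garg2007}.

\subsection{Proof of Theorem \ref{thm_second}}

\begin{lem}\label{lem_exists}
If Algorithm \ref{alg_second} stops in Line 2, then $\frec_k=f^\star$. Otherwise, Line 3 has a solution and $x_{k+1}\in\cC$.
\end{lem}

\begin{proof}
The first claim follows from $\ell_k\le f$ and Lemma \ref{lem_segment}. Otherwise, there is $y_0\in\cC$ with $\ell_k(y_0)<\frec_k$. Consider the closed convex function
\[
\Phi(y)=D_h(y,x_k)-b_k\log\bigl(\frec_k-\ell_k(y)\bigr),
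\]
with value $+\infty$ where $\ell_k(y)\ge\frec_k$. The convex function $D_h(\cdot,x_k)$ vanishes at $x_k$ and has a positive minimum on a small sphere around $x_k$. So it grows at least linearly, $\Phi$ is coercive, and $\Phi$ has a minimizer $x_+$ on $\cX$. Both terms of $\Phi$ are finite and continuous at $y_0$, so the sum rule applies. The resulting optimality condition is \eqref{eq_optimality} with $x=x_k$ and $\eta=b_k/(\frec_k-\ell_k(x_+))$. Thus $x_+=T(x_k;\eta)\in\cC$, and $\eta$ solves Line 3.
\end{proof}

Write $D_k=D_h(x_{k+1},x_k)$ and
\[
\psi_k(t)=\sup_{y\in\cC}\ t\ip{g_k,x_k-y}-D_h(y,x_k).
\]

\begin{lem}\label{lem_master}
For all $N$ and all $y\in\cX\cap\dom h$,
\begin{equation}
D_h(y,x_{N+1})+\sum_{k=1}^ND_k+\sum_{k=1}^N\eta_k\bigl(\frec_k-\ell_k(y)\bigr)\le D_h(y,x_1)+\sum_{k=1}^Nb_k. \label{eq_master}
\end{equation}
Moreover, for all $k$,
\begin{equation}
\delta_k\le\ip{g_k,x_k-x_{k+1}}\qquad\text{and}\qquad b_k\le\psi_k(2\eta_k). \label{eq_long}
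\end{equation}
\end{lem}

\begin{proof}
By Line 3,
\[
\eta_k\ip{g_k,y-x_{k+1}}=\eta_k\bigl(\ell_k(y)-\frec_k\bigr)+b_k.
\]
Substituting this in Lemma \ref{lem_three} and summing gives \eqref{eq_master}. Line 3 also gives
\[
\ip{g_k,x_k-x_{k+1}}=f(x_k)-\frec_k+\delta_k\ge\delta_k.
\]
Lemma \ref{lem_three} with $y=x_k$ shows that $D_k\le\eta_k\ip{g_k,x_k-x_{k+1}}$. Taking $y=x_{k+1}$ in the definition of $\psi_k$, we get
\[
\psi_k(2\eta_k)\ge\eta_k\ip{g_k,x_k-x_{k+1}}\ge\eta_k\delta_k=b_k.\qedhere
\]
\end{proof}

\paragraph{Part (i).}
Suppose the claim fails. By Lemma \ref{lem_segment}, there are $y\in\cC$ and $\varepsilon>0$ with $\frec_k\ge f(y)+\varepsilon$ for all $k$. Then \eqref{eq_master} and \eqref{eq_anytime_bounds} give
\[
D_h(y,x_{N+1})+\sum_{k=1}^ND_k+\varepsilon\sigma_N\le D_h(y,x_1)+5B,\quad\forall N.
\]
So $\sigma_\infty=\sum_k\eta_k$ is finite, $D_k\to0$, and by Lemma \ref{lem_compact} the iterates stay in a compact set $\mathcal{K}\subseteq\cC$. On $\mathcal{K}\times\mathcal{K}$, the function $D_h$ is continuous and vanishes only on the diagonal. Hence $x_{k+1}-x_k\to0$. As $|g(\cdot)|$ is bounded on $\mathcal{K}$, \eqref{eq_long} gives $\delta_k\to0$. On the other hand, \eqref{eq_anytime} gives
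\[
\eta_k\delta_k=b_k\ge\frac{B\,\eta_{k-1}}{(1+\sigma_\infty)^2},\quad\forall k\ge2.
\]
Thus $\eta_k\ge\eta_{k-1}>0$ for all large $k$, which contradicts $\sigma_\infty<\infty$.

\paragraph{Part (ii).}
Assumption \ref{as_strong} gives $\psi_k(t)\le t^2|g_k|^2/2$, so $\eta_k|g_k|\ge\sqrt{b_k/2}$ by \eqref{eq_long}. By \eqref{eq_master}, Lemma \ref{lem_anchor} applies with $A=\sum_kb_k$, and the bound follows.

\paragraph{Parts (iii) and (iv).}
We may assume that $\varepsilon=\frec_N-f(z)$ is positive. Taking $y=z$ in \eqref{eq_master} gives
\begin{equation}
\sum_{k=1}^ND_k+\varepsilon\sigma_N\le R_N. \label{eq_simple}
\end{equation}
In (iii), we have $\psi_k(t)\le t^2M^2/2$. So \eqref{eq_long} gives $\sigma_N\ge\Lambda_N/(\sqrt2M)$, and \eqref{eq_simple} proves the claim.

In (iv), we have
\[
\frec_{k+1}\le f(x_{k+1})\le\ell_k(x_{k+1})+LD_k=\frec_k-\delta_k+LD_k.
\]
Summing and using \eqref{eq_simple} gives $\sum_{k\le N}\delta_k\le f(x_1)-f^\star+LR_N$. Since $b_k=\eta_k\delta_k$, the Cauchy--Schwarz inequality gives $\Lambda_N^2\le\sigma_N\sum_{k\le N}\delta_k$. Combining these with $\varepsilon\le R_N/\sigma_N$ proves the claim.

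\subsection{Proof of Theorem \ref{thm_density}}

A minimizer $x^\star$ exists because $f$ is closed and $\cD$ is compact. For both mirror maps, $\nabla h(x_1)$ is a multiple of $I$, so $D_h(y,x_1)=h(y)-h(x_1)\le B$ on $\cD$. Define
\[
a_k=\lambda_{\max}(g_k)I-g_k\succeq0,\qquad m_k=V+\frac{\tr a_k}{2d}.
\]
For $y\in\cD$, we have $\ell_k(y)=f(x_k)+\ip{a_k,x_k-y}$. We may assume $\frec_N>f^\star$, so that $V$ and $m_k$ are positive. The number $m_k$ will play the role that $|g_k|$ played in Lemma \ref{lem_anchor}.

\begin{lem}\label{lem_structure}
For every $k$,
\[
\tr a_k\le2d\,m_k,\qquad\ip{a_k,x_k}\le m_k,\qquad\ell_k(x_1)\le f^\star+2V-m_k.
\]
\end{lem}

\begin{proof}
The first inequality is immediate. Let $p$ be the rank-one projector onto a top eigenvector of $g_k$, so that $\ip{a_k,p}=0$. The matrix $q=(x_1+p)/2$ is feasible in \eqref{eq_V}, so $\ell_k(q)\le f^\star+V$. Also, $\ip{a_k,q}=m_k-V$ and $\ip{a_k,x_1}=2(m_k-V)$. Therefore
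\begin{align*}
\ip{a_k,x_k}&=\ell_k(q)-f(x_k)+(m_k-V)\le m_k,\\
\ell_k(x_1)&=\ell_k(q)-(m_k-V)\le f^\star+2V-m_k.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem_local}
Let $K=2d$ in case (i) and $K=2\sqrt{2d}$ in case (ii). Then
\[
\psi_k(t)\le Kt^2m_k^2\qquad\text{for }0\le t\le1/(Km_k).
\]
\end{lem}

\begin{proof}
We drop the index $k$. Note that $\psi(t)=\sup_{y\in\cC}t\ip{a,y-x}-D_h(y,x)$.

In case (i), $\|a\|_{\mathrm{op}}\le\tr a\le2dm$, so $0\preceq ta\preceq I$. The conjugate of $h$ is $\tr\exp(\cdot)$. Using the Golden--Thompson inequality $\tr e^{A+A'}\le\tr(e^Ae^{A'})$ for Hermitian $A,A'$, and then $e^s-1-s\le s^2$ on $[0,1]$, we obtain
\begin{align*}
\psi(t)&\le\tr\exp(\log x+ta)-\tr x-t\ip{a,x}\le\tr\bigl[x(e^{ta}-I-ta)\bigr]\\
&\le t^2\tr(xa^2)\le t^2\|a\|_{\mathrm{op}}\ip{a,x}\le2d\,t^2m^2.
\end{align*}

In case (ii), let $P=x^{1/4}ax^{1/4}\succeq0$. The Cauchy--Schwarz inequality for the matrices $a^{1/2}$ and $x^{1/2}a^{1/2}$ gives
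\[
\|P\|_{\mathrm{op}}\le\tr P=\tr(x^{1/2}a)\le\sqrt{\tr a\cdot\tr(xa)}\le\sqrt{2d}\,m.
\]
Hence $tP\preceq I/2$, and
\[
Y=x^{-1/2}-ta=x^{-1/4}(I-tP)x^{-1/4}
\]
is positive definite. We have $D_h(y,x)=\tr(x^{-1/2}y)-2\tr y^{1/2}+\tr x^{1/2}$. Expanding $\|Y^{1/2}y^{1/2}-Y^{-1/2}\|_{\mathrm{F}}^2\ge0$ gives $2\tr y^{1/2}-\tr(Yy)\le\tr Y^{-1}$. Since $\ip{a,x}=\tr(x^{1/2}P)$ and $(1-s)^{-1}-1-s\le2s^2$ on $[0,1/2]$, we obtain
\begin{align*}
\psi(t)&\le\tr Y^{-1}-\tr x^{1/2}-t\ip{a,x}=\tr\bigl[x^{1/2}\bigl((I-tP)^{-1}-I-tP\bigr)\bigr]\\
&\le2t^2\tr(x^{1/2}P^2)\le2t^2\|P\|_{\mathrm{op}}\ip{a,x}\le2\sqrt{2d}\,t^2m^2.\qedhere
\end{align*}
\end{proof}

By Lemma \ref{lem_local} and \eqref{eq_long}, either $2\eta_k>1/(Km_k)$ or $b_k\le4K\eta_k^2m_k^2$. In both cases,
\begin{equation}
\eta_km_k\ge\tfrac12\min\bigl\{1/K,\sqrt{b_k/K}\bigr\}. \label{eq_eta_m}
\end{equation}
Set $\theta=(\frec_N-f^\star)/(2V)\in(0,1/2]$. Lemma \ref{lem_structure} gives
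\[
\ell_k(x^\star_\theta)\le f^\star+2\theta V-\theta m_k=\frec_N-\theta m_k.
\]
Taking $y=x^\star_\theta$ in \eqref{eq_master}, we get
\begin{equation}
\theta\sum_{k=1}^N\eta_km_k\le B+\sum_{k=1}^Nb_k. \label{eq_theta}
\end{equation}

We claim that the budgets \eqref{eq_fixed} give $\theta\le4\sqrt{KB/N}$. This is trivial if $N<KB$. Otherwise \eqref{eq_eta_m} reads $\eta_km_k\ge\frac12\sqrt{B/(KN)}$, and the claim follows from \eqref{eq_theta}. Thus
\[
\frec_N-f^\star\le8V\sqrt{KB/N}.
\]
We have $KB=2d\log d$ in case (i) and $KB=4\sqrt2\,d$ in case (ii), which gives the stated constants.

For the budgets \eqref{eq_anytime} and $N\ge KB>2$, \eqref{eq_anytime_bounds} shows that the lower bound on $\eta_km_k$ loses at most a factor of $\log(N+1)$. The right-hand side of \eqref{eq_theta} is at most $6B$ instead of $2B$. Finally, the whole proof applies to diagonal matrices, which covers the simplex.

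\section{Lower Bounds}

\subsection{Statements}

The first lower bound matches Theorem \ref{thm_density}(ii). A \emph{first-order method} makes $N$ adaptive, possibly randomized, oracle calls at arbitrary points and then outputs some $\hat x\in\cD$.

\begin{thm}\label{thm_minimax}
Let $d\le N\le d^2/130$. For every first-order method, there is a piecewise affine convex function $f$ with $V\le\max_{\cD}f-f^\star\le1$, and a subgradient oracle for it, such that with probability at least $0.99$,
\[
f(\hat x)-f^\star\ge\frac1{300}\sqrt{\frac dN}.
\]
\end{thm}

Some restriction on $N$ is needed. The set $\cD$ has dimension $d^2-1$, and cutting-plane methods converge geometrically once $N$ exceeds the order of the dimension \cite{Nemirovski1983}.

The second lower bound concerns the earlier step sizes. Let $\cX$ be the probability simplex in $\mathbb{R}^3$, let $h$ be the negative Shannon entropy, and let $x_1=(1,1,1)/3$ and $x^\star=(0,0,1)$. Assumption \ref{as_strong} holds with the $\ell_1$-norm by Pinsker's inequality. Let $\mathcal{F}$ be the set of pairs $(f,g)$ that satisfy Assumptions \ref{as_finite}--\ref{as_interior}, have $g$ bounded on compact subsets of $\cC$, and obey
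\[
f(x_1)=1,\qquad f(x^\star)=f^\star=0,\qquad f(x)>0>f(x)+\ip{g(x),x^\star-x}\quad\forall x\in\cC.
\]
These problems meet all five assumptions of \cite{You2022}. The last condition makes the mirror Polyak step size positive and finite.

A \emph{step size rule} chooses $\eta_k>0$ deterministically from $(x_i,f(x_i),g_i)_{i\le k}$. It may use the fact that $f^\star=0$. We call the rule \emph{conservative} if there is a constant $\Gamma$ such that, on every problem in $\mathcal{F}$,
\begin{equation}
\ip{g_k,x_k-x_{k+1}}\le\Gamma\bigl(1+f(x_k)\bigr),\quad\forall k. \label{eq_conservative}
\end{equation}
Mirror Polyak is conservative, since its left-hand side equals $f(x_k)$. For any rule, Lemma \ref{lem_three} with $y=x_k$ and Assumption \ref{as_strong} bound the left-hand side by $\eta_k\|g_k\|_*^2$. So \eqref{eq_polyak} is conservative whenever its levels are bounded below uniformly over $\mathcal{F}$. This covers $\hat f_k=f^\star$ and both algorithms of \cite{You2022}. Indeed, in the notation of that paper, the second algorithm has $\hat f_k\ge-\delta_1$. The first has $\hat f_k\ge-\max\{\delta_1,\gamma\}$, because it multiplies $\delta_k$ by $\gamma$ only after the record drops by $\delta_k$, which forces $\delta_k\le1$.

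\begin{thm}\label{thm_slow}
Let $(r_k)$ be any positive sequence tending to zero. For every step size rule, there is a problem in $\mathcal{F}$ with $V=9/4$ on which $f(x_k)$ does not converge to $f^\star$. If the rule is conservative, the problem can be chosen so that, in addition,
\[
\frec_k-f^\star\ge r_k\quad\text{for infinitely many }k.
\]
\end{thm}

On every such problem, Theorem \ref{thm_density}(i) gives Algorithm \ref{alg_second} an error of at most $50/\sqrt N$, with the same mirror map and initial point. The first assertion also shows that the guarantees for the record cannot be extended to the last iterate by any step size rule.

\subsection{Proof of Theorem \ref{thm_minimax}}

We hide random signs in the off-diagonal entries of the minimizer. An oracle call reveals few signs, while an accurate output must get many of them right. Reductions of this kind to guessing a string appear in \cite{Braun2017}.

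Set
\[
m=\lceil64N/d\rceil,\quad q=\lfloor d/(2m)\rfloor,\quad d'=2qm,\quad n=qm^2,\quad\tau=\frac1{8\sqrt m}.
\]
Then $64\le m\le65N/d\le d/2$. Hence $q\ge1$, $q\ge d/(4m)$, and $n\ge16N$. On the vertices $1,\dots,d'$, take $q$ disjoint copies of the complete bipartite graph $K_{m,m}$. This graph is $m$-regular and has $n$ edges. For an edge $e=\{i,j\}$, write
\[
w_e(x)=d'(x_{ii}+x_{jj})/2,\qquad c_e(x)=d'\operatorname{Re}x_{ij}.
\]
For signs $s=(s_e)\in\{\pm1\}^n$, define
\[
f_s(x)=\max\Bigl\{\max_{i\le d'}\,(1-\tau-d'x_{ii}),\ \max_e\,\bigl(1-w_e(x)-s_ec_e(x)\bigr)\Bigr\}.
\]
Fix an order on the $d'+2n$ affine pieces that can occur. The oracle returns the gradient of the first piece of $f_s$ that attains the maximum. On $\cD$, we have $|c_e|\le w_e$ and $\min_{i\le d'}d'x_{ii}\le1$, so $-\tau\le f_s\le1$.

Draw $s$ uniformly at random. Let $S$ be the signed adjacency matrix of the graph, and call $s$ \emph{good} if $\|S\|_{\mathrm{op}}\le1/\tau$.

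\begin{lem}\label{lem_good}
The signs are good with probability at least $2^{-q}$. If they are good, then $\min_{\cD}f_s=-\tau$.
\end{lem}

\begin{proof}
The norm of $S$ is the largest norm among $q$ independent $m\times m$ sign matrices. Let $A$ be one of them. The unit sphere of $\mathbb{R}^m$ has a $1/4$-net of at most $9^m$ points, and $\|A\|_{\mathrm{op}}\le2\max u^\top Av$ over pairs $u,v$ in the net \cite[Chapter 4]{Vershynin2018}. By Hoeffding's inequality, $\Pr(u^\top Av>4\sqrt m)\le e^{-8m}$. So $\Pr(\|A\|_{\mathrm{op}}>8\sqrt m)\le81^me^{-8m}\le1/2$, which proves the first claim. For good $s$, the matrix $(I_{d'}+\tau S)/d'$, padded with zeros, lies in $\cD$, and every piece of $f_s$ equals $-\tau$ there.
\end{proof}

\begin{lem}\label{lem_guess}
Let $x\in\cD$ and $J(x)=\{e:w_e(x)\le1+\tau/4\}$. If $f_s(x)\le-3\tau/4$, then $J(x)$ has at least $n/2$ elements, and $s_ec_e(x)>0$ for all $e\in J(x)$.
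\end{lem}

\begin{proof}
The diagonal pieces give $d'x_{ii}\ge1-\tau/4$, so the numbers $w_e(x)-1+\tau/4$ are non-negative. As the graph is regular, the mean of $w_e(x)$ over the edges is $\sum_{i\le d'}x_{ii}\le1$. These numbers therefore have mean at most $\tau/4$, and at least half of them are at most $\tau/2$. For $e\in J(x)$, the edge piece gives $s_ec_e(x)\ge1-w_e(x)+3\tau/4\ge\tau/2$.
\end{proof}

Fix the random seed of the method, and reveal the signs only as needed. To answer a query, sort the $d'+2n$ candidate pieces by decreasing value at the query point, breaking ties by the fixed order. Go down the list until reaching a piece that belongs to $f_s$, and reveal $s_e$ when a candidate for the edge $e$ is first met. This reproduces the oracle. Given the past, each newly revealed sign ends the current query with probability $1/2$, and the unrevealed signs remain independent and uniform.

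Let $t=\lceil n/4\rceil$. If more than $n/4$ signs are revealed in total, then at most $N\le t/4$ of the first $t$ end a query. By Hoeffding's inequality, this has probability at most $e^{-t/8}\le e^{-n/32}$.

Suppose instead that at most $n/4$ signs are revealed. They determine $\hat x$. By Lemma \ref{lem_guess}, the event $f_s(\hat x)\le-3\tau/4$ then requires at least $n/4$ specified unrevealed signs to take specified values. Its conditional probability is at most $2^{-n/4}\le e^{-n/32}$.

Averaging over the seed, and using Lemma \ref{lem_good} and $n\ge4096q$, we get
\[
\Pr\bigl(f_s(\hat x)\le-3\tau/4\mid s\text{ is good}\bigr)\le2^q\cdot2e^{-128q}<0.01.
\]
The argument is unchanged if the method is run on $f=f_s/(1+\tau)$, for which $\max_{\cD}f-f^\star\le1$. So there is a good $s$ such that, with probability at least $0.99$,
\[
f(\hat x)-f^\star>\frac{\tau}{4(1+\tau)}\ge\frac{64}{65}\cdot\frac1{32\sqrt{65}}\sqrt{\frac dN}\ge\frac1{300}\sqrt{\frac dN}.
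\]

\subsection{Proof of Theorem \ref{thm_slow}}

We repeatedly place a steep wall at a future iterate, without changing the earlier ones. Write $x=(u,v,w)$ and define
\[
W_0(x)=(u+2v)^2,\qquad\phi_j(x)=\alpha_ju-v-\beta_j,\qquad W_j=e^{\mu_j\phi_j}-1\quad(j\ge1),
\]
where $0<\alpha_j\le1/(j+3)$ and $\beta_j,\mu_j>0$ will be chosen below. Let $f_j=\max_{0\le i\le j}W_i$ and $f_\infty=\sup_iW_i$. The oracle returns the gradient of the active piece of smallest index.

All these functions give problems in $\mathcal{F}$ with $V=9/4$. Indeed, they are closed and convex. On a compact subset of the open positive orthant, $v/u$ is bounded away from zero, so only finitely many pieces are ever active there. Each $W_j$ with $j\ge1$ is negative at $x^\star$, and hence so are its linear models. The linear model of $W_0$ at $x$ takes the value $-W_0(x)$ at $x^\star$. Finally, at points of $\cX$ whose coordinates are all at least $1/6$, we have $v/u\ge1/4$. Only $W_0$ is active there, and its maximum there is $9/4$.

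\begin{lem}\label{lem_tangent}
Run any step size rule on $f_j$, with $j$ finite. If $\inf_kf_j(x_k)=0$, then $v_k/u_k\to0$.
\end{lem}

\begin{proof}
The update multiplies $x_k$ entrywise by $e^{-\eta_kg_k}$ and normalizes. The gradient of every piece has a positive first coordinate and a zero third coordinate, so $u_k/w_k$ is decreasing. Since $f_j\ge W_0$, the hypothesis gives $\inf_k(u_k+2v_k)=0$. Hence $u_k/w_k\to0$ and $u_k\to0$. For all large $k$, the values $\phi_1(x_k),\dots,\phi_j(x_k)$ are therefore negative, and $g_k$ is a positive multiple of $(1,2,0)$. From then on, each step multiplies $v_k/u_k$ and $u_k/w_k$ by the same factor.
\end{proof}

Set $n_0=1$. Given $f_{j-1}$ and $n_{j-1}$, run the rule on $f_{j-1}$. If $\inf_kf_{j-1}(x_k)>0$, then $f_{j-1}$ proves both assertions and we stop. Otherwise, let
\[
\alpha_j=\min\Bigl\{\frac1{j+3},\ \min_{i\le n_{j-1}}\frac{v_i}{u_i}\Bigr\}.
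\]
By Lemma \ref{lem_tangent}, there is a first index $k$ with $v_k/u_k<\alpha_j$, and $k>n_{j-1}$. Put $\beta_j=(\alpha_ju_k-v_k)/2$. Then $\phi_j(x_k)=\beta_j>0$, while $\phi_j(x_i)<0$ for $i<k$. Whatever $\mu_j$ is, the runs on $f_{j-1}$ and $f_j$ receive the same first $k-1$ oracle answers, and so share $x_1,\dots,x_k$.

Let $\varepsilon=\min_{i<k}f_{j-1}(x_i)\in(0,1]$, and choose $n_j>k$ with $r_{n_j}\le\varepsilon$. Take $\mu_j$ so large that
\begin{equation}
e^{\mu_j\beta_j/2}-1>j+\max_{\cX}f_{j-1} \label{eq_steep}
\end{equation}
and, if the rule is conservative, $n_j\Gamma/\mu_j\le\beta_j/2$. Then $f_j(x_k)>j$.

Suppose the rule is conservative, and consider its run on $f_j$. If $\phi_j(x_i)\ge\beta_j/2$, then by \eqref{eq_steep}, $W_j$ is the only active piece at $x_i$. Condition \eqref{eq_conservative} becomes
\[
\mu_je^{\mu_j\phi_j(x_i)}\bigl(\phi_j(x_i)-\phi_j(x_{i+1})\bigr)\le\Gamma e^{\mu_j\phi_j(x_i)}.
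\]
So $\phi_j$ decreases by at most $\Gamma/\mu_j$ in that step. By induction,
\[
\phi_j(x_i)\ge\beta_j-(i-k)\Gamma/\mu_j\ge\beta_j/2,\qquad k\le i\le n_j.
\]
Hence $f_j(x_i)>j\ge\varepsilon$ for these $i$, and $\frec_{n_j}=\varepsilon\ge r_{n_j}$.

If the construction never stops, take $f=f_\infty$. By induction, every piece added after stage $j$ is negative at the first $n_j$ iterates of the run on $f_j$. The runs on $f_j$ and $f_\infty$ therefore have the same first $n_j$ iterates and oracle answers. It follows that $\limsup_kf(x_k)=\infty$ and, for a conservative rule, that $\frec_{n_j}\ge r_{n_j}$ for every $j$.

\appendix

\section{The Constant $V$ in Applications}

Portfolio selection, Poisson inverse problems, and quantum state tomography are among the motivating problems of \cite{You2022}. Each can be written as the minimization, over $\cD$ or the simplex, of
\[
f(x)=-\sum_ip_i\log\tr(A_ix),
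\]
where $(p_i)$ is a probability vector and the matrices $A_i\succeq0$ are non-zero. Both $f$ and its gradient may be unbounded. However, every $x$ feasible in \eqref{eq_V} satisfies $x\succeq I/(2d)\succeq x^\star/(2d)$, so $V\le\log(2d)$ for all data.

The same argument applies to a maximum of finitely many such functions, as in worst-case portfolio selection. Theorem \ref{thm_density}(ii) then gives an error of at most $20\log(2d)\sqrt{d/N}$. For a single such function, multiplicative gradient methods that exploit its form achieve the faster rate $O(1/N)$ \cite{Zhao2022}. Our bound uses only convexity and the value of $V$.

\end{document}
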